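# Dissipation Makes Optimal Transport Local: Exact Support Laws and Exponential Screening in a Random Lattice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical optimal transport is long-ranged: with generic masses, the optimal plan links every source and target into a single tree. We show that edge-dependent mass loss destroys this structure, even with hard marginals, no sink and no regularization. We first identify the law of the optimal plan of non-conservative transport (NC-OT) at a prescribed yield. For independent exponential masses and independent costs with positive densities, its support is, given the dual potentials, a determinantal cycle-rooted spanning forest. We then study a grid of side $n$ in any dimension, with exponential masses, costs $|i-j|^p$ plus i.i.d. full-support log-concave noise, and a fixed translation-invariant preservation map bounded away from zero. For **every non-constant** such map, however weak the loss, the NC-OT optimum splits with high probability into pieces of diameter $O(\log n)$. At each yield inside the feasible range, resampling all data beyond distance $R$ leaves the plan at a site exactly unchanged, except with probability exponentially small in $R$, and the optimal cost satisfies a central limit theorem.

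## 1 Introduction

In non-conservative optimal transport (Kováčová et al., 2025), only a fraction $m_{ij}$ of the mass sent from $i$ to $j$ arrives. The arriving mass must have a prescribed shape, and its total is chosen by the optimizer. Anonymous (2027) developed a Sinkhorn-type solver for this problem and observed that dissipation removes a symmetry: a constant can no longer be shifted from one dual potential to the other. That work treats the lost symmetry as an obstacle and stresses that NC-OT is globally coupled.

We ask what the lost symmetry does to the solution itself. In classical transport, a surplus can only be cancelled by a deficit, which may be far away. With non-separable losses, rerouting mass around a short cycle changes the amount that arrives, so a surplus might be absorbed where it occurs. We prove that this mechanism, however weak, governs the large-scale behaviour of a random lattice model.

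**Challenges.** An unregularized linear program has no strong convexity. Its sensitivities are entries of an inverse basis matrix, which are products of gains along paths and can be exponentially large. The capacity of a cycle to absorb mass depends on the unknown plan. Finally, the total preserved mass depends on all of the data.

Our contributions are:

- *An exact law* (Theorem 1). With exponential masses and independent costs, the optimal support given the potentials is a determinantal forest, and the flows on it are independent exponentials.
- *Exponential screening* (Theorem 2). In the lattice model of Section 2, correlations decay exponentially at every interior yield, in every dimension and for every non-constant preservation map.
- *Shattering of the NC-OT optimum* (Theorem 3). In the same model the optimal yield is interior, and the optimal support has only logarithmically small components. Distant data act on the plan essentially through one scalar.
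- *Gaussian fluctuations* of the optimal cost at a prescribed interior yield (Corollary 4).

### 1.1 Related work

At a fixed yield, NC-OT is a generalized flow problem. Its basic solutions are classically known to be forests rooted at cycles (Ahuja et al., 1993). Jiang et al. (2025) give fast algorithms for such problems and spectral results for lossy Laplacians.

Decay of sensitivity in network optimization has been proved under strong convexity or uniform regularity assumptions (Rebeschini & Tatikonda, 2019; Shin et al., 2022). Those assumptions are not available here. For random combinatorial problems, correlation decay is known under weak-coupling conditions (Gamarnik et al., 2014), and there are locality results for matchings in which vertices may remain unmatched (Krishnan & Ray, 2024; Lam & Sen, 2025). Our marginals are equalities and we impose no weak-coupling condition.

Conservative transport behaves differently. Planar random matching has a logarithmically divergent cost per point (Ajtai et al., 1984) and no stationary locally optimal version (Huesmann et al., 2023). Caracciolo et al. (2021) found numerically that excitations of bipartite random dimers resemble loop-erased walks, which is consistent with the spanning-tree law in Section 3.1.

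Determinantal cycle-rooted forests are due to Forman (1993) and Kenyon (2011). Our pointer representation follows Kassel & Kenyon (2017), and Constantin (2023) proved exponential decay for such forests with suitable given weights. The new points here are that the optimum of a linear program has this law, and that the resulting random weights can be controlled. We also use changes of variables at a basis, as in Spielman & Teng (2004), and the gap estimates of Beier & Vöcking (2006). Lemma 8 is an analogue of the a priori bounds of localization theory (Wegner, 1981; Aizenman & Molchanov, 1993).

## 2 Background

**Non-conservative transport.** Consider a bipartite graph of sources and targets. Let $A$ be its vertex–edge matrix, in which the column of $e=(i,j)$ has entries $a_{ie}=1$ and $a_{je}=m_{ij}>0$. Given masses $\mu,\nu>0$ and a *yield* $S$, put $b=(\mu,S\nu)$ and

$$V(S)=\min\{c\cdot\pi:\ A\pi=b,\ \pi\ge0\}=\max\{b\cdot y:\ A^\top y\le c\}.\tag{1}$$

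We write $y=(f,g)$ for the source and target potentials, and $T_e=(A^\top y)_e=f_i+m_{ij}g_j$.

NC-OT without a sink is the problem $\min_S V(S)$. Normalizing $\mu$ and $\nu$ only rescales the plan and $S$. The function $V$ is convex and has the subgradient $\nu\cdot g$ at $S$. The dual consistency condition $\nu\cdot g=0$ of Anonymous (2027) thus expresses optimality of the yield.

**Bases.** Give an even cycle $\mathcal O$ its two orientations. Let $P_\pm(\mathcal O)$ be the two products $\prod_{v\in\mathcal O}a_{v,e(v)}$, where $e(v)$ is the edge leaving $v$. Call $\mathcal O$ *frustrated* if $P_+\ne P_-$. A connected graph with a frustrated cycle gives a matrix $A$ of full row rank.

An edge set $B$ is then a basis exactly when each component of the spanning subgraph $B$ contains one cycle, and that cycle is frustrated. Orient the remaining edges towards the cycles. Expanding the determinant at the leaves gives

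$$|\det A_B|=\prod_{v\text{ not on a cycle}}a_{v,e(v)}\ \prod_{\mathcal O\subseteq B}|P_+(\mathcal O)-P_-(\mathcal O)|.\tag{2}$$

Suppose $b$ and $c$ are independent and have densities. Almost surely, a feasible instance has exactly one optimal basis $B$, with positive flows on $B$ and positive slacks $c_e-T_e$ off $B$. Almost surely, the optimal plan $\pi^S$ is also unique for all feasible $S$ simultaneously. We set $\pi^S=0$ when $S$ is infeasible.

**The lattice model.** Fix $d\ge1$, $p\ge1$, $\alpha>0$ and a function $m:\mathbb Z^d\to[\alpha,1]$. Let $X=\{1,\dots,n\}^d$ and $N=n^d$. We use the sup norm, and $\Lambda(x,r)$ denotes a ball in $X$. Each site carries one source and one target, and every source–target pair is an edge. The data are:

- preservation factors $m_{ij}=m(i-j)$;
- masses $\mu_i,\nu_j$ that are i.i.d. exponential with mean one, so that the normalized marginals are uniform on the simplex;
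- costs $c_{ij}=|i-j|^p+\xi_{ij}$, where the $\xi_{ij}$ are i.i.d., independent of the masses, with an everywhere positive log-concave density $\varphi$.

Gaussian noise of any positive variance is allowed. An example of a non-constant map is $m(z)=1-\kappa(1-e^{-|z|})$ with $0<\kappa<1$.

The *data in* a ball are the masses at its sites and the noise on edges with both ends in it.

## 3 Forests and Screening

### 3.1 The law of the optimal plan

**Theorem 1 (Exact law).** *Take any finite bipartite graph for which $A$ has full row rank. Let all $b_v$ and $c_e$ be independent, where $b_v$ is exponential with rate $\lambda_v$ and $c_e$ has a positive density $\varphi_e$ with distribution function $\Phi_e$. Put*

$$\theta=A^\top\lambda,\qquad w_e(y)=\frac{\varphi_e(T_e)}{\theta_e\,(1-\Phi_e(T_e))},\qquad W=\operatorname{diag}(w).$$

*Conditionally on feasibility and on the optimal potentials $y$,*

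$$\mathbb P(B\mid y)=\frac{\det(A_B)^2\prod_{e\in B}w_e(y)}{\det(AWA^\top)}.\tag{3}$$

*Given $(B,y)$, the flows $\pi_e$ for $e\in B$ are independent exponentials with rates $\theta_e$.*

*Proof.* A basis $B$ is optimal exactly when $b=A_B\pi_B$ with $\pi_B\ge0$, and $c_B=A_B^\top y$ with $c_e\ge T_e$ off $B$. Change variables from $(b,c_B)$ to $(\pi_B,y)$. The Jacobian is $\det(A_B)^2$. The condition $b\ge0$ is automatic, and $\lambda\cdot b=\sum_{e\in B}\theta_e\pi_e$. After integrating out the costs off $B$, the joint density of $(B,y,\pi_B)$ is

$$\Big(\prod_v\lambda_v\Big)\Big(\prod_e(1-\Phi_e(T_e))\Big)\det(A_B)^2\prod_{e\in B}w_e(y)\,\theta_e e^{-\theta_e\pi_e}.$$

Both claims follow, and the Cauchy–Binet formula gives the denominator in (3). ∎

The same computation covers classical transport with marginals uniform on the simplices. Multiply both marginals by a common Gamma variable so that their density is proportional to $e^{-\sum_i\mu_i}$, and delete one redundant row of $A$. The bases are now the spanning trees, with determinants $\pm1$. Given the potentials, the support is therefore a weighted uniform spanning tree. Dissipation replaces this tree by a forest in which any frustrated cycle can serve as a root.

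### 3.2 Exponential screening

**Theorem 2 (Screening).** *In the lattice model, let $m$ be non-constant. There are numbers $\alpha\le S_-<S_+\le1$ such that each yield outside $[S_-,S_+]$ is infeasible with probability tending to one. For every compact interval $I\subset(S_-,S_+)$ there are $C,\gamma>0$ such that the following hold for all $n$, all sites $x$ and all $1\le R\le n$. Let $\tilde\pi^S$ be the optimal plan after resampling all data other than those in $\Lambda(x,R)$.*

*(a) For each $S\in I$, with probability at least $1-Ce^{-\gamma R}$, problem (1) is feasible and the support components containing the source and the target at $x$ lie in $\Lambda(x,R)$.*

*(b) For each $S\in I$, with probability at least $1-Ce^{-\gamma R}$, the resampling changes neither these components nor the flows and potentials on them.*

*(c) For every target $j$, we have $\mathbb E\sup_{S\in I}|\pi^S_{xj}-\tilde\pi^S_{xj}|\le Ce^{-\gamma R}$.*

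The proof is in Appendices A.1–A.4. It has three steps.

1. Large boxes can deliver both more and less than $S$. This forces the potentials to be bounded at most sites along every path.
2. Wherever the potentials are bounded, (3) gives a path in the support a fixed chance of ending in a nearby cycle.
3. A second-moment bound on $A_B^{-1}$ converts small components into small influence.

## 4 Consequences

### 4.1 The NC-OT optimum shatters

Let $S^*$ minimize $V$. Then $\pi^*=\pi^{S^*}$ is the almost surely unique NC-OT optimum.

**Theorem 3 (Dichotomy).** *Consider the lattice model with $n\ge2$.*

*(a) If $m$ is constant, the support of $\pi^*$ is almost surely a spanning tree.*

*(b) If $m$ is non-constant, there are a compact interval $I\subset(S_-,S_+)$ and a constant $C$, both independent of $n$, and an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-C/N$. On $\mathcal G$, the optimal yield $S^*$ lies in $I$ and every component of the support of $\pi^*$ has spatial diameter at most $C\log n$. Moreover,*

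$$\mathbb E\Big[\sum_{ij}\pi^*_{ij}|i-j|^p;\ \mathcal G\Big]\le CN.$$

The proof is in Appendices A.5 and A.6. Since Theorem 2(c) is uniform in the yield, it applies at $S^*$ on $\mathcal G$. Up to an exponentially small mean error, the plan at a site is therefore determined by the nearby data and the single number $S^*$. The displacement cost per site stays bounded even for $d=1,2$.

### 4.2 Fluctuations of the optimal cost

**Corollary 4.** *In the lattice model, let $m$ be non-constant and fix $S\in(S_-,S_+)$. There are numbers $a_n$ and $\sigma_n^2\asymp N$ such that $(V(S)-a_n)/\sigma_n$ converges in law to a standard Gaussian.*

The proof is in Appendix A.7.

## 5 Conclusion

In the lattice model, the loss of the additive symmetry of the potentials changes the geometry of the optimum. Constant preservation gives one spanning tree. Any other translation-invariant map bounded away from zero gives small pieces that interact essentially only through the total yield.

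**Limitations and future work.** Theorem 1 relies on exponential masses, and the screening proof uses cost noise of full support. The map $m$ is fixed at the lattice scale as $n$ grows. We do not determine how the screening length diverges as $m$ approaches a constant. Corollary 4 concerns a prescribed yield, and we do not prove it at $S^*$. Extending the results to Poisson point clouds with noiseless costs remains open.

## A Proofs and Theoretical Details

Throughout, $m$ is non-constant unless stated otherwise. The constants $C$ (large) and $\gamma$ (small) may change from line to line and never depend on $n$. We take $n$ large, since small $n$ is covered by enlarging $C$. We write $|e|$ for the length of an edge, and $t_\pm=\max(\pm t,0)$.

Let $\Phi$ be the distribution function of the noise. By log-concavity, $\varphi$ is bounded and continuous with exponential tails, and $\Phi(1-\Phi)\le C\varphi$.

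There is a frustrated 4-cycle. Otherwise $m(z+z')m(0)=m(z)m(z')$ for all $z,z'$, so the bounded function $\log(m/m(0))$ would be additive and hence zero. Partition $X$ into boxes of bounded size, called *cells*, each containing a designated translate of this cycle.

### A.1 The range of feasible yields

For a box $Q$, let the indices $i,j$ range over $Q$, and define

$$F_Q^+(S)=\min_{u\in[\alpha,1]^Q}\Big[\sum_i\mu_i\max_j m_{ij}u_j-S\,\nu\cdot u\Big],$$

$$F_Q^-(S)=\min_{u\in[\alpha,1]^Q}\Big[S\,\nu\cdot u-\sum_i\mu_i\min_j m_{ij}u_j\Big].$$

If $\pi$ is a feasible plan within $Q$ at yield $S$, then

$$F_Q^\pm(S)=\min_u\sum_e\pi_e\,\Delta_e^\pm(u),\tag{4}$$

where $\Delta^+_{ij}=\max_k m_{ik}u_k-m_{ij}u_j$ and $\Delta^-_{ij}=m_{ij}u_j-\min_k m_{ik}u_k$ are nonnegative.

On a designated cycle with sources $i,i'$ and targets $j,j'$, the four gaps of either sign sum to at least

$$|m_{ij}u_j-m_{ij'}u_{j'}|+|m_{i'j}u_j-m_{i'j'}u_{j'}|.$$

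By frustration this is positive on $[\alpha,1]^2$. By compactness there is a constant $\kappa_0>0$ such that

$$\text{for each }u\text{ and each sign, every designated cycle has an edge with }\Delta_e^\pm(u)\ge\kappa_0.\tag{5}$$

*The box $Q$ is feasible at $S$ if and only if $F^+_Q(S)\ge0$ and $F^-_Q(S)\ge0$.* Necessity follows from (4). If $Q$ is infeasible, Farkas' lemma gives $g$ with $S\nu\cdot g>\sum_i\mu_i\max_jm_{ij}g_j$.

- If $\max g>0$, scale to $\max g=1$ and raise all entries to at least $\alpha$. The row maxima are unchanged, so $F_Q^+<0$.
- Otherwise $u=-g$ must be strictly positive. Scale to $\min u=\alpha$ and lower all entries to at most $1$. The row minima are unchanged, so $F^-_Q<0$.

Put $\psi^\pm(S)=\sup_L L^{-d}\,\mathbb EF^\pm_{\{1,\dots,L\}^d}(S)$. The function $\psi^+$ decreases and $\psi^-$ increases, with slopes of absolute value in $[\alpha,1]$. Let $S_\pm$ be their zeros. Taking $u\equiv1$ shows that $S_+\le1$ and $S_-\ge\alpha$.

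**Lemma 5.** *We have $S_-<S_+$. For $S\in(S_-,S_+)$, a box with shortest side $\ell$ is infeasible at $S$ with probability at most $Ce^{-\gamma\ell}$. For $S\notin[S_-,S_+]$, the box $X$ is infeasible with probability tending to one.*

*Proof.* The variables $F_X^\pm(S)$ are Lipschitz in each mass, so their variances are $O(N)$ by the Efron–Stein inequality. Since $\mathbb EF^\pm_X(S)\le N\psi^\pm(S)$, the last claim follows.

With probability tending to one, $\nu(X)\le2\mu(X)$ and at least $\gamma N$ designated cycles have all four masses at least $1$. Put flow $t=\alpha/8$ on each edge of these cycles. The remaining supply satisfies $\mu'\ge\mu/2$, and the mass already delivered satisfies $\nu^0\le2t\nu$. Add the plan $\mu_i'z_j$, where

$$z_j=\frac{S'\nu_j-\nu^0_j}{\sum_i\mu_i'm_{ij}}.$$

At $S'=2t$ we have $z\ge0$ and $\sum_jz_j\le1$. Hence some $S'\ge2t$ gives $\sum_j z_j=1$, and the resulting plan is feasible at yield $S'$. By (4) and (5), both $F^\pm_X(S')$ are at least $\gamma N$.

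By monotonicity in the yield, one of $F_X^\pm(S_+)$ is then at least $\gamma N$. If $S_+\le S_-$, both have nonpositive mean and variance $O(N)$, a contradiction.

Finally, $F_Q^\pm$ is superadditive under partitions of $Q$, and $|F_Q^\pm|\le\mu(Q)+S\nu(Q)$. For $S\in(S_-,S_+)$ and each sign, tile $Q$ by cubes of a fixed side on which the mean is positive. The untiled fraction is $O(1/\ell)$. Cramér's bound for the independent pieces gives the second claim. ∎

### A.2 Bounds on the potentials

Fix $I=[S_1,S_2]\subset(S_-,S_+)$, and choose $S^\downarrow\in(S_-,S_1)$ and $S^\uparrow\in(S_2,S_+)$. Call a box $Q$ *sound* if it is feasible at both $S^\downarrow$ and $S^\uparrow$, and $\mu(Q),\nu(Q)\in[|Q|/2,2|Q|]$.

Let $\Omega$ be the event that $X$ is sound. It is a convex set of mass vectors, it implies feasibility throughout $I$, and $\mathbb P(\Omega^c)\le Ce^{-\gamma n}$.

Given $\epsilon>0$, call $\Lambda(x,r)$ *regular* if

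- $|\xi_{ij}|\le(\epsilon r)^p$ for all $i,j\in\Lambda(x,r)$, and
- every box in $\Lambda(x,r)$ with all sides at least $\epsilon r$ is sound.

This event depends only on the data in the ball. By Lemma 5 and a union bound, it fails with probability at most $Ce^{-\gamma r}$.

Let $r_0\ge1/\epsilon$ be a power of two. Let $\rho(x)$ be the least power of two $r\ge r_0$ such that $\Lambda(x,r')$ is regular for every power of two $r'\ge r$. Then $\rho(x)$ has exponential tails.

**Lemma 6.** *There are $K\ge64$ and $\epsilon\le1/16$, independent of $r_0$, such that the following holds on $\Omega$. For every $S\in I$, every optimal pair $(\pi,y)$, every site $x$ and every vertex $u$,*

$$|y_u|^{1/p}\le K^{-2}\big(\rho(x)+|u-x|\big).\tag{6}$$

*Moreover, support edges at $x$ have length less than $\rho(x)$.*

*Proof.* In this proof $C$ does not depend on $K$, $\epsilon$ or the parameter $\eta\in(0,1)$ introduced below. We choose $\eta$ first, then $K$, then $\epsilon$.

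*Step 1: choosing a scale.* Suppose (6) fails. Let $z$ maximize $|y_z|^{1/p}-K^{-2}|z-x|$, and put $s=|y_z|^{1/p}$. Then

$$\rho(x)+|z-x|<K^2s,\qquad |y_u|^{1/p}\le s+K^{-2}|u-z|\quad\text{for all }u.$$

Take a power of two $r\in[4K^2s,8K^2s)$, so that $\Lambda(x,r)$ is regular. Put $\delta=\epsilon r/s\le8K^2\epsilon$. We may assume $8\delta\le\eta$.

Every edge with an end in $\Lambda(z,2K^2s)$ satisfies

$$c_e\ge\tfrac12|e|^p-(\delta s)^p.\tag{7}$$

If the other end lies in $\Lambda(x,r)$, this follows from regularity. Otherwise $|e|>K^2s$, and both ends lie in a regular ball about $x$ of radius at most $8|e|$. Then $|\xi_e|\le(8\epsilon|e|)^p\le|e|^p/2$.

If such an edge is in the support, then $c_e=T_e\le2(3s+K^{-2}|e|)^p$. With (7), this gives $|e|\le20s$. The potentials at both of its ends are thus at most $(4s)^p$ in absolute value.

*Step 2: a weighted average bound.* Partition $X$ into boxes with sides in $[L,2L)$, where $L=\min(\lceil\delta s\rceil,n)$. Their diameters are at most $4\delta s$. The boxes meeting $\Lambda(z,K^2s)$ are sound; call them *active*.

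Set $\chi=\exp(-\operatorname{dist}(z,Q)/(Ks))$ on each active box $Q$, and $\chi=0$ elsewhere. If $u,u'$ are the ends of a support edge, in either order, then

$$\chi_u\le(1+C/K)\chi_{u'}+Ce^{-K}.\tag{8}$$

Write $\langle h\rangle=\sum_u\chi_uh_u$, $\mathsf v=\min(s,n)^d$ and $\mathsf E=K^{2d}(\delta^p+e^{-K})s^p\,\mathsf v$. The active boxes have total mass at most $CK^{2d}\mathsf v$.

For an edge inside an active box, dual feasibility gives

$$m_{ij}(g_j)_+\le(f_i)_-+C(\delta s)^p,\qquad (f_i)_+\le m_{ij}(g_j)_-+C(\delta s)^p.$$

Integrate the first inequality against a plan within the box at yield $S^\uparrow$, and the second against one at yield $S^\downarrow$. Summing over boxes with weights $\chi$ gives

$$S^\uparrow\langle\nu g_+\rangle\le\langle\mu f_-\rangle+C\mathsf E,\qquad \langle\mu f_+\rangle\le S^\downarrow\langle\nu g_-\rangle+C\mathsf E.$$

For a support edge touching an active box, $T_e=c_e$ and (7) give

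$$(f_i)_-\le m_{ij}(g_j)_++(\delta s)^p,\qquad m_{ij}(g_j)_-\le(f_i)_++(\delta s)^p.$$

Multiply these by $\chi_i\pi_{ij}$ and $\chi_j\pi_{ij}$ respectively, sum, and use (8):

$$\langle\mu f_-\rangle\le(1+C/K)S\langle\nu g_+\rangle+C\mathsf E,\qquad S\langle\nu g_-\rangle\le(1+C/K)\langle\mu f_+\rangle+C\mathsf E.$$

Since $S^\downarrow<S_1\le S\le S_2<S^\uparrow$, for large $K$ the four inequalities imply

$$\langle\mu|f|\rangle+\langle\nu|g|\rangle\le C\mathsf E.$$

*Step 3: a pointwise bound.* Let $u$ be a vertex within $20s$ of $z$. The boxes meeting $\Lambda(u,\eta s/2)$ lie in $\Lambda(u,\eta s)$. They are active, have $\chi\ge1/2$, and have total volume at least $\eta^d\mathsf v/C$. They therefore contain a vertex $u'$ on the side opposite to $u$ with $|y_{u'}|\le C\mathsf E/(\eta^d\mathsf v)$.

The edge $uu'$ costs at most $2(\eta s)^p$. Dual feasibility gives

$$y_u\le\zeta s^p,\qquad \zeta=C\big(\eta^p+\eta^{-d}K^{2d}(\delta^p+e^{-K})\big).$$

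Apply this bound to $z$ and to a support neighbour of $z$. Using (7) on the edge between them, we obtain $|y_z|\le\alpha^{-1}(\zeta+\delta^p)s^p$. Our order of choosing the parameters makes the right side smaller than $s^p$. This contradiction proves (6).

Finally, an edge at $x$ with $|e|\ge\rho(x)$ lies in a regular ball of radius at most $2|e|$, so $c_e\ge|e|^p/2$. By (6), $T_e\le3K^{-2}|e|^p<c_e$, so the edge is not in the support. ∎

### A.3 Small components: proof of Theorem 2(a)

Fix $S\in I$. Theorem 1 applies with $\theta_e=1+m_e/S\in[1,1+1/\alpha]$.

Condition on $y$. Let each vertex $v$ independently point along an incident edge $e$, with probability $q(v,e)$ proportional to $w_ea_{ve}^2$. Reweight the configuration by a factor

$$\beta(\mathcal O)=\frac{(P_+-P_-)^2}{P_+^2+P_-^2}\in[0,1]$$

for each cycle of pointers. Two vertices pointing at each other receive the factor $0$.

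Sum over the two orientations of each cycle and use (2). This shows that the set of chosen edges has exactly the law (3). We may thus couple the pointers with the optimal basis. The *forward path* of a vertex follows the pointers until it first repeats.

Call a site $x$ *tame* if $|y_u|\le r_0^p+\frac14|u-x|^p$ for all vertices $u$. Call a cell *good* if it contains a tame site. These notions depend only on $y$. By (6), on $\Omega$ every site with $\rho(x)=r_0$ is tame.

**Lemma 7.** *Given $y$, a forward path visits more than $k$ good cells with probability at most $(1-\gamma)^k$, where $\gamma$ depends on $r_0$.*

*Proof.* Up to bounded factors, $w_e$ is the value of $\varphi/(1-\Phi)$ at $T_e-|e|^p$. For edges inside a good cell this argument is bounded, so $w_e\ge\gamma$. For all edges at a vertex of a good cell it is at most $C-|e|^p/2$, so the weights at that vertex sum to at most $C$. Hence $q(v,e)\ge\gamma$ for edges inside a good cell.

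For a vertex set $U$, let $Z(U)$ be the expectation, under independent pointers, of the product of $\beta$ over the cycles avoiding $U$. Since $\beta\le1$, the function $Z$ increases with $U$.

Reveal the forward path until it enters a new good cell, at a vertex $v$. Let $U$ be the set of vertices visited so far, including $v$. Given the revealed pointers, the total weight of all completions is at most $Z(U)$.

Let $\mathcal O$ be the designated cycle of the cell. It meets $U$ at most in $v$. Consider the completions in which the vertices of $\mathcal O$ point around it and, if $v\notin\mathcal O$, the vertex $v$ points to $\mathcal O$. In these completions $\mathcal O$ is the only cycle meeting $U\cup\mathcal O$. Their total weight is therefore at least

$$\gamma^5\beta(\mathcal O)\,Z(U\cup\mathcal O)\ge\gamma^5\beta(\mathcal O)\,Z(U).$$

So at each new good cell, the path ends in that cell with conditional probability bounded below. ∎

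It remains to show that a long path visits many good cells. Work on $\Omega$, and suppose that a forward path starting at site $x_0$ reaches distance $R$. By Lemma 6, a step from site $x$ has length less than $\rho(x)$.

Among the balls $\Lambda(x,\rho(x))$ centred on the path, select a disjoint family greedily by decreasing radius. Each site of the path is within $2\rho(z)$ of a selected centre $z$ whose radius is at least its own. Follow these centres along the path and erase loops. This produces distinct centres $z_1,\dots,z_k$, with radii $r_l=\rho(z_l)$, such that

$$|z_1-x_0|\le2r_1,\qquad |z_l-z_{l+1}|\le3(r_l+r_{l+1}),\qquad \sum_l r_l\ge R/6.$$

There are two cases.

*Case 1: the radii exceeding $r_0$ make up more than half of the sum.* For each of them, $\Lambda(z_l,r_l/2)$ is irregular. These balls are disjoint, so the events are independent. For given radii there are at most $\prod_l(Cr_l)^{2d}$ sequences of centres. The probability of this case is therefore at most

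$$e^{-\gamma R}\sum_{k\ge1}\Big(\sum_{r\ge r_0}C\,r^{2d}e^{-\gamma r}\Big)^k,$$

with constants independent of $r_0$. We now fix $r_0$ so large that the inner sum is at most $1/2$ and that $\mathbb P(\rho(x)>r_0)\le1/100$.

*Case 2: the radii equal to $r_0$ make up at least half of the sum.* Then the path visits at least $R/(12r_0)$ tame sites, and hence at least $\gamma R$ good cells. Lemma 7 bounds the probability by $Ce^{-\gamma R}$.

If two vertices $u,v$ lie in one component, their forward paths meet. One of the two paths then reaches distance $|u-v|/2$ from its start. Summing over $u$ gives, for all $R$,

$$\mathbb P\big(\Omega,\ \text{the component of }v\text{ leaves }\Lambda(v,R)\big)\le Ce^{-\gamma R}.\tag{9}$$

Together with $\mathbb P(\Omega^c)\le Ce^{-\gamma n}$, this proves Theorem 2(a). ∎

### A.4 Small influence: proof of Theorem 2(b) and (c)

Let $G=A_B^{-1}$ for the optimal basis, extended by zero rows for the edges outside $B$. Set $G=0$ on infeasible instances. For generic masses, $y$ is continuous and piecewise linear in $c$. For generic costs, $\pi$ is continuous and piecewise linear in feasible $b$. Almost everywhere,

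$$\partial y_v/\partial c_e=G_{ev}=\partial\pi_e/\partial b_v.$$

Also, $G_{ev}=0$ unless $e$ lies in the component of $v$. Let $D(v,e)$ be the distance from $v$ to the farther end of $e$.

**Lemma 8.** *For $S\in I$ and $M\ge1$,*

$$\mathbb E[G_{ev}^2;\ |y_v|\le M]\le CM,\qquad \mathbb E[|G_{ev}|^{3/2};\ \Omega]\le Ce^{-\gamma D(v,e)}.$$

*Proof.* Fix all data except $(b_v,c_e)$. On the open region where a basis $B$ is strictly optimal, the map $(b_v,c_e)\mapsto(\pi_e,y_v)$ is affine with Jacobian $G_{ev}^2$.

Different bases have disjoint images. Indeed, suppose two solutions with slack vectors $s,s'$ have the same $(\pi_e,y_v)$. Then

$$-(\pi\cdot s'+\pi'\cdot s)=(\pi-\pi')\cdot(s-s')=(\pi_e-\pi_e')(c_e-c_e')-(b_v-b_v')(y_v-y_v')=0.$$

Strict complementarity forces $B=B'$.

It follows that the Lebesgue integral of $G_{ev}^2$ over $\{\pi_e\le1,\ |y_v|\le M\}$ is at most $2M$. The densities of $b_v$ and $c_e$ are bounded. By Theorem 1, $\mathbb P(\pi_e\le1\mid B,y)\ge1/2$. This proves the first bound.

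For the second, split according to the dyadic size $M$ of $1+|y_v|$. Hölder's inequality, (6) and (9) bound the expectation by

$$\sum_{M=2^k}(CM)^{3/4}\min\big(Ce^{-\gamma D(v,e)},\ Ce^{-\gamma M^{1/p}}\big)^{1/4}.$$

This is at most $Ce^{-\gamma D(v,e)}$ after decreasing $\gamma$. ∎

We need two gap estimates. Let $\tau_e$ be the value of $T_e$ at the optimum of the problem with $e$ deleted, or $+\infty$ if that problem is infeasible. It is independent of $c_e$, and it equals $T_e$ whenever $e\notin B$. This and Theorem 1 give

$$\mathbb P(e\notin B,\ c_e-T_e\le t)\le Ct,\qquad \mathbb P(e\in B,\ \pi_e\le t)\le Ct\,\mathbb P(e\in B).\tag{10}$$

*Proof of (b).* Let $U,U'$ be i.i.d. with distribution function $H$. For a piecewise linear function $h$,

$$\mathbb E|h(U)-h(U')|\le2\int|h'|\,H(1-H).$$

For both the noise and the masses, $H(1-H)$ is at most a constant times the density. The right side is then at most $C\,\mathbb E|h'(U)|$.

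Resample first the exterior costs and then the exterior masses, one coordinate at a time. Every intermediate instance has the original law. All of them lie in $\Omega$ except with probability $CNe^{-\gamma n}$. Since $\Omega$ is convex, the segment between two consecutive instances then lies in $\Omega$ as well.

Let $\Lambda'=\Lambda(x,R/2)$. Sum Lemma 8 over the resampled coordinates. Off the exceptional event, we obtain two bounds:

- resampling the costs changes each potential in $\Lambda'$ by at most $Ce^{-\gamma R}$ in mean;
- resampling the masses changes each flow inside $\Lambda'$ by at most $Ce^{-\gamma R}$ in mean.

Put $t=e^{-\gamma R/2}$. By Markov's inequality, (10) and a union bound, the following hold except with probability exponentially small in $R$. All of these changes are at most $t$. Before and after each of the two stages, all positive slacks and flows inside $\Lambda'$ exceed $2t$.

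An edge inside $\Lambda'$ therefore cannot enter or leave the basis in either stage. By (a), with the required probability the components at $x$ lie inside $\Lambda'$ in all three instances, so they coincide. The flows and potentials on a component are determined by its own masses and costs, which have not changed. ∎

*Proof of (c).* Let $e=(x,j)$ and $h(S)=\pi_e^S-\tilde\pi_e^S$, so that $|h|\le\mu_x$. The event that either instance lies outside $\Omega$ contributes at most $Ce^{-\gamma n}$. On its complement, $h$ is continuous and piecewise linear, so

$$\sup_I|h|\le|h(S_1)|+\int_I|h'(S)|\,\mathbf 1\{h(S)\ne0\}\,dS.$$

We have $d\pi^S_e/dS=\sum_kG_{ek}\nu_k$, where $k$ runs over the targets. By Lemma 8 and Hölder's inequality, this derivative is bounded in $L^{4/3}$ on $\Omega$, uniformly in $S$. By (b), $\mathbb P(h(S)\ne0)\le Ce^{-\gamma R}$. A further application of Hölder's inequality completes the proof. ∎

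We record one consequence. Let $\Omega'\subseteq\Omega$ be an event of the masses with $\mathbb P(\Omega'^c)\le Ce^{-\gamma n}$. Let $Z_x$ be a fixed linear combination of $\mu_xf_x\mathbf 1_{\Omega'}$ and $\nu_xg_x\mathbf 1_{\Omega'}$. By (6), all moments of $Z_x$ are bounded.

Let $Z_x^R$ be the conditional expectation of $Z_x$ given the data in $\Lambda(x,R)$. Part (b) and Hölder's inequality give the first bound below. Independence of the data in disjoint balls gives the second:

$$\|Z_x-Z_x^R\|_2\le Ce^{-\gamma R}\quad(R\le n),\qquad \operatorname{Var}\sum_xZ_x\le CN.\tag{11}$$

### A.5 The optimal yield is interior

**Lemma 9.** *There is a compact interval $I\subset(S_-,S_+)$ with $\mathbb P(S^*\in I)\ge1-C/N$.*

*Proof.* Let $S_0=(S_-+S_+)/2$ and $S\in(S_0,S_+)$. Write $(f^0,g^0)$ and $(f,g)$ for the optimal potentials at $S_0$ and $S$. Let $\Omega'$ be the intersection of the events $\Omega$ for $\{S_0\}$ and for $\{S\}$.

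*Step 1: monotonicity.* We use a lattice argument in the manner of Topkis (1978). The pairs $(f^0\vee f,\ g^0\wedge g)$ and $(f^0\wedge f,\ g^0\vee g)$ are dual feasible. Their objectives at $S_0$ and $S$ respectively sum to

$$V(S_0)+V(S)+(S-S_0)\,\nu\cdot(g^0-g)_+.$$

Hence $g\ge g^0$. Since $f_i=\min_j(c_{ij}-m_{ij}g_j)$, also $f\le f^0$. Optimality at $S$ gives $\mu\cdot(f^0-f)\le S\nu\cdot(g-g^0)$. Therefore

$$\mu\cdot|f|+\nu\cdot|g|\le2\,\nu\cdot g+3\big(\mu\cdot|f^0|+\nu\cdot|g^0|\big).\tag{12}$$

*Step 2: a small slope keeps $S$ away from $S_+$.* Suppose that $\mathbb E[\nu\cdot g;\Omega']\le N$ for infinitely many $n$, and let $n$ be large in this sequence. In this step the constants do not depend on $S$.

By (12) and Lemma 6 at $S_0$, the left side of (12) has expectation at most $CN$ on $\Omega'$. Each designated cycle has all four masses at least $1$ with probability $e^{-4}$. By Markov's inequality there is a constant $M$ such that, in expectation on $\Omega'$, at least $\gamma N$ designated cycles have all four potentials bounded by $M$ in absolute value.

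Choose a minimizer $u$ for $F^+_X(S)$ as a function of the masses alone. By (5), select in each cell an edge $e$ with $\Delta_e^+(u)\ge\kappa_0$. Condition on masses in $\Omega'$. If $c_e<\tau_e$, then $e\in B$, so

$$\mathbb P(e\in B)\ge\mathbb P(c_e<-2M)\,\mathbb P(\tau_e\ge-2M).$$

Since $T_e=\tau_e$ when $e\notin B$, it follows that

$$\mathbb P(T_e\ge-2M)\le\mathbb P(e\in B)+\mathbb P(\tau_e\ge-2M)\le C\,\mathbb P(e\in B).$$

Thus the expected number of selected edges in $B$, on $\Omega'$, is at least $\gamma N$. By (10), the expected number of basis edges with flow at most $t$ is at most $CtN$. Take $t$ to be a small constant. Then (4) gives $\mathbb E[F_X^+(S);\Omega']\ge\gamma N$.

On the other hand, $\mathbb EF^+_X(S)\le N\psi^+(S)\le N(S_+-S)$, and the complement of $\Omega'$ contributes $o(N)$. Hence $S_+-S\ge\gamma_0$ for a constant $\gamma_0>0$ independent of $S$.

*Step 3: concentration.* Fix $S_2\in(S_0,S_+)$ with $S_+-S_2<\gamma_0$. By Step 2, at $S_2$ we have $\mathbb E[\nu\cdot g;\Omega']>N$ for all large $n$. By (11) and Chebyshev's inequality, $\nu\cdot g>0$ with probability at least $1-C/N$. Since $\nu\cdot g$ is a subgradient of $V$ at $S_2$, this implies $S^*\le S_2$.

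For $S<S_0$ the monotonicity is reversed, and optimality at $S_0$ gives (12) with $-2\,\nu\cdot g$ in place of $2\,\nu\cdot g$. Repeating Steps 2 and 3 with $F^-$ produces $S_1>S_-$ such that $S^*\ge S_1$ with probability at least $1-C/N$. ∎

### A.6 Proof of Theorem 3

*(a)* If $m$ is constant, the problem is classical transport, and its unique optimum has acyclic support. Every component must contain equal fractions of the total $\mu$-mass and the total $\nu$-mass. For a proper subset of the vertices this has probability zero, so the support is connected.

*(b)* Take $I=[S_1,S_2]$ from Lemma 9, and let $\Omega_1=\Omega\cap\{\max_x\rho(x)\le n\}$. Then $\mathbb P(\Omega_1^c)\le Ce^{-\gamma n}$. On $\Omega_1$, (6) gives $\|y\|_\infty\le n^p$ at every yield in $I$.

Call a basis *long* if it has a component of diameter greater than $R$, where $R\le n$. Each basis is optimal on a closed interval of yields. On $\Omega$, the bases whose intervals meet $I$ in a set with nonempty interior already cover $I$. It suffices to show that none of these is long.

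Fix a basis $B$, and let $\|G\|$ be the largest absolute entry of $A_B^{-1}$. The event that $B$ is dual feasible with $\|y\|_\infty\le n^p$ depends only on the costs. The event $\mathcal F_B(S)$ that $B$ is primal feasible at $S$ depends only on the masses.

Divide $I$ into equal steps of length $t$. Suppose $B$ is feasible on a nondegenerate subinterval of $I$. For all small $t$, either $\mathcal F_B(S_2)$ holds, or $\mathcal F_B(S)\setminus\mathcal F_B(S+t)$ holds at some grid point $S<S_2$.

On $\Omega$ we have $\nu(X)\le2N$, so the second alternative requires some flow at $S$ to be at most $2Nt\|G\|$. Given $\mathcal F_B(S)$, the $2N$ flows are exponential with bounded rates, by the change of variables in Theorem 1. The conditional probability is therefore at most $CN^2t\|G\|$.

Sum over the grid and over long bases, and let $t\to0$ using Fatou's lemma. The probability that $\Omega_1$ holds and a long basis occurs is at most

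$$CN^2\sup_{S\in I}\mathbb E\big[1+\|G\|;\ B\text{ long},\ \|y\|_\infty\le n^p\big],$$

where $B$ now denotes the optimal basis at $S$. By Cauchy–Schwarz, the first bound of Lemma 8 and Theorem 2(a), this is at most

$$CN^2(N^3n^p)^{1/2}(Ne^{-\gamma R})^{1/2}.$$

For $R=C\log n$ with $C$ large, the bound is at most $1/N$.

Let $\mathcal G$ be the event that $\Omega_1$ holds, no such long basis occurs, and $S^*\in I$. On $\mathcal G$ the support of $\pi^*$ is contained in a basis that is not long. Finally, Lemma 6 gives

$$\sum_{ij}\pi^*_{ij}|i-j|^p\le\sum_i\mu_i\,\rho(i)^p\quad\text{on }\mathcal G,$$

and the right side has expectation $O(N)$. ∎

### A.7 Proof of Corollary 4

By duality, $Y:=V(S)\mathbf 1_\Omega$ equals $\sum_xZ_x$, where $Z_x=(\mu_xf_x+S\nu_xg_x)\mathbf 1_\Omega$. Put $a_n=\mathbb EY$ and $\sigma_n^2=\operatorname{Var}Y$. By (11), $\sigma_n^2\le CN$.

For a lower bound, note that $\partial Y/\partial\xi_e=\pi_e\mathbf 1_\Omega$. Integration by parts gives

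$$\operatorname{Cov}(Y,\xi_e)=\mathbb E[\pi_e\mathbf 1_\Omega\,k(\xi_e)],\qquad k(t)=\frac1{\varphi(t)}\int_t^\infty(s-\mathbb E\xi)\varphi(s)\,ds.$$

The function $k$ is positive and continuous. The event $\Omega\cap\{\rho(x)=r_0,\ \mu_x\ge1\}$ has probability at least $1/4$. On it, source $x$ sends at least one unit along edges of length less than $r_0$ whose noise is bounded.

So each source has an edge with $\operatorname{Cov}(Y,\xi_e)\ge\gamma$. The variables $\xi_e$ are independent, and Bessel's inequality gives $\sigma_n^2\ge\gamma N$.

Take $R=C\log n$ with $C$ large. By (11), $\|Y-\sum_xZ_x^R\|_2\le1$. The variables $Z^R_x$ have bounded third moments and a dependency graph of degree $O(\log^dn)$.

Chen & Shao (2004) prove the following for a sum of centred variables $U_x$ with total variance one and a dependency graph of maximal degree $D\ge1$. Its Kolmogorov distance from the standard Gaussian is at most $CD^{C}N\max_x\mathbb E|U_x|^3$, where $N$ is the number of summands. Here that bound is $N^{-1/2}\log^Cn$, up to a constant, and tends to zero. Since $\mathbb P(\Omega)\to1$, the corollary follows. ∎
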